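# Center-specific causal inference when some centers disagree

Claude

*Autonomous unpublished manuscript*

## The exact gain from pooling an unknown subset of centers

**Abstract.** In a multicenter trial, the treatment effect in one center's population can be estimated from that center alone, with variance bound $V_\phi$. If the outcome is independent of center given covariates and treatment, it can be estimated from all centers, with a smaller bound $V_\psi$. Here, we require only that a fraction $\gamma$ of the centers, of unknown identity, agree with the target center. The others may differ arbitrarily, including by amounts too small to detect. We show that, as the number and size of the centers grow, the local minimax risk is exactly $V_\psi+\rho_{\lfloor 1/\gamma\rfloor}(V_\phi-V_\psi)$, where $0=\rho_1<\rho_2<\cdots<1$ are universal constants, and we construct an estimator that attains it. Agreement with a majority of centers therefore gives the full gain from pooling, with uniformly valid Wald intervals. When $\gamma\le 1/2$, no regular estimator gains anything. When the number of centers is fixed, a strict worst-case gain is possible if and only if at least one other center is required to agree with the target.

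## 1 Background

The centers in a multicenter trial often serve different populations, so investigators may want an effect estimate for the population of their own center. A single center rarely enrolls enough participants to estimate that effect precisely, which makes it attractive to use the others.

Robertson et al. [1] gave two analyses for this purpose. One is justified by randomization alone and has variance bound $V_\phi$. The other assumes that center and outcome are independent given covariates and treatment (their condition A4), and has bound $V_\psi\le V_\phi$. Condition A4 concerns every center: one center with different ancillary care can make the pooled estimator inconsistent.

Later work has relaxed this condition. Efficiency bounds are available when it is known what each source shares with the target [2, 3]. When this is unknown, penalization and selection methods identify what can be borrowed [3, 4, 5]. Their efficiency guarantees rest on consistent selection and do not cover discrepancies as small as a standard error; Zhang et al. [5] list shrinking discrepancies as an open question for their method. Guo et al. [6] give uniformly valid intervals under a majority rule, with oracle length when the sites are well separated. Other work studies the cost of adaptation in terms of rates [7], or honest intervals under prespecified bounds on each source's discrepancy [8]. Rates cannot distinguish $V_\phi$ from $V_\psi$, because both typically correspond to the root-$n$ rate in the size of the target center.

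Here, we determine how much of the gain $V_\phi-V_\psi$ survives when only an unknown subset of centers agrees with the target, with no separation condition. The answer is a step function of the fraction of centers in that subset. To our knowledge, this exact risk and the accompanying result for a fixed number of centers are new.

Two ideas in our construction come from elsewhere. We locate repeated values among center-level estimates with a version of Jin's Fourier statistic [9]. Kotekal and Gao [10] showed that Fourier methods consistently estimate a mean shared by a majority of Gaussian observations, which is the Gaussian counterpart of our case $\gamma>1/2$. The idea of forming a short list from untrusted data and resolving it with trusted data is from Charikar et al. [11]; see [12] for recent work on accurate lists.

## 2 Study design and causal quantities of interest

The trial has centers $\mathcal C=\{1,\dots,m\}$, with $m\ge2$, and $c$ denotes the target center. Center $j$ contributes $n_j$ independent observations $(X,A,Y)$ with law $P_j$. Here $X$ denotes baseline covariates, $A$ a treatment in a finite set $\mathcal A$, and $Y$ the outcome. Centers are independent and their sizes are treated as fixed.

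We write $C$ for center membership, $F_j$ for the covariate law in center $j$, and $\|\cdot\|_j$ for the $L^2(F_j)$ norm. Let
$$e_{ja}(x)=\Pr[A=a\mid X=x,C=j],\qquad g_{ja}(x)=\mathrm E[Y\mid X=x,C=j,A=a].$$
The randomization probabilities $e_{ja}$ are known. Throughout, $G$ is a standard normal variable independent of the data, and $\mathrm E_G$ averages over $G$ alone.

Let $Y^a$ be the potential outcome under treatment $a$. For fixed coefficients with $|\lambda_a|\le1$, the quantity of interest is
$$\theta=\sum_a\lambda_a\,\mathrm E[Y^a\mid C=c].$$
This covers both center-specific potential outcome means and center-specific average treatment effects. We put $\mu_j=\sum_a\lambda_ag_{ja}$.

## 3 Identification

### 3.1 Center-outcome associations are unrestricted

**Identifiability conditions.** We keep the first three conditions of [1].

*A1 – Consistency:* $Y=Y^a$ whenever $A=a$.

*A2 – Exchangeability over treatment:* $Y^a$ is independent of $A$ given $(X,C)$.

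*A3 – Positivity:* $e_{ja}(X)>0$ almost surely in each center, for every $a$.

**Identification.** These conditions give $\theta=\int\mu_c\,dF_c$. Define
$$\xi=\frac{\lambda_A\{Y-g_{cA}(X)\}}{e_{cA}(X)},\qquad v=\mathrm{Var}[\mu_c(X)\mid C=c],\qquad \sigma^2=\mathrm E[\xi^2\mid C=c].$$
The variance $v$ comes from sampling the target's covariates, and $\sigma^2$ from its treatments and outcomes. Other centers can help only with the second.

### 3.2 Center-outcome associations are absent in some centers

**The partial agreement condition.** For $\gamma\in(0,1]$, consider the following condition.

*A4($\gamma$) – Agreement with a fraction of the centers:* there are a function $\mu$ and a set $S\subseteq\mathcal C$, with $c\in S$ and $|S|\ge\gamma m$, such that for every $j\in S$, $\mu_j=\mu$ holds $F_j$-almost surely and the density ratio $r_j=dF_c/dF_j$ exists.

The investigator specifies $\gamma$ but does not know $S$. Given covariate overlap, condition A4 of [1] implies A4(1). For treatment effects, so does their weaker condition A4\*, that conditional effects are the same in all centers. For $\gamma\le1/m$ the condition is vacuous. The two analyses of [1] thus sit at the ends of this family.

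**Identification.** Every $j\in S$ satisfies $\int\mu_j\,dF_c=\theta$. At most
$$L=\lfloor1/\gamma\rfloor$$
numbers can each occur $\gamma m$ or more times among these transported values. The repeated values therefore narrow $\theta$ down to $L$ candidates, and the target's own outcomes must decide among them.

To measure the cost of that decision, let $\rho_L$ be the supremum, over all priors with at most $L$ atoms, of the Bayes risk for estimating $u$ from $u+G$ under squared error. In Appendix 1 we show that
$$0=\rho_1<\rho_2<\cdots,\qquad\rho_L\to1 .$$
Numerical evaluation gives $\rho_2\approx0.48$.

## 4 Estimation and inference

Split each center into a training part and an evaluation part $I_j$ of size $N_j$, and write $N=N_c\ge2$. From the combined training data $\mathcal D$, obtain estimators $\widehat g_a$ of $g_{ca}$, $\widehat r_j$ of $r_j$, and $\widehat\sigma$ of $\sigma$. Set $\widehat r_c=1$ and $\widehat\mu=\sum_a\lambda_a\widehat g_a$. For each center define
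$$Z_j=\frac{\sqrt N}{N_j}\sum_{i\in I_j}Q_i,\qquad Q_i=\widehat r_j(X_i)\,\frac{\lambda_{A_i}\{Y_i-\widehat g_{A_i}(X_i)\}}{e_{jA_i}(X_i)}\quad(i\in I_j).$$
Then
$$\widehat\phi=\frac1N\sum_{i\in I_c}\widehat\mu(X_i)+\frac{Z_c}{\sqrt N}$$
is a sample-split version of the center-only estimator in [1]. Replacing $Z_c$ by $Z_j$ gives the usual augmented estimator transported from center $j$ [13].

Let $s_j^2=\mathrm{Var}[Z_j\mid\mathcal D]$, and let $s>0$ be a known constant with $s_j\le s$ for all $j$. Let $\widehat s_j^{\,2}$ be $N/N_j$ times the empirical variance of the $Q_i$ in $I_j$, truncated at $s^2$. We also use a bound $\varepsilon\in(0,1)$ on the nuisance errors, defined in Section 4.3.

### 4.1 The number of centers is large

Set
$$\zeta=\tfrac14\Big(\gamma-\tfrac1{L+1}\Big),\qquad D=\frac4{\sqrt\zeta},\qquad \eta=\max(\varepsilon,m^{-1/2},N^{-1/2}),$$
$$T=\frac{\sqrt{\log(1/\eta)}}{s},\qquad K=1+T^{1/4}.$$
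The estimator has three steps.

1. Estimate the fraction of centers whose $Z_j$ has mean near $u$ by
$$\widehat H(u)=\frac1m\sum_{j\ne c}\int_{-1}^1(1-|t|)\,e^{T^2t^2\widehat s_j^{\,2}/2}\cos\{Tt(Z_j-u)\}\,dt .$$

2. Let $\mathcal U=\{u:\widehat H(u)\ge\gamma-2\zeta\}$, which is compact by the Riemann–Lebesgue lemma. If it is empty, return $\widehat\phi$. Otherwise let $u_1=\min\mathcal U$, and let $u_{l+1}$ be the smallest point of $\mathcal U$ that is at least $u_l+D/T$. Stop when the list has $L$ points or no such point remains.

3. Find a prior on the list that maximizes the Bayes risk for estimating $u$ from $u+\widehat\sigma G$, breaking ties lexicographically. Let $d(z)$ be its posterior mean, and let $h(z)$ be $d(z)-z$ truncated to $[-K,K]$, as in limited translation rules [14]. Return
$$\widehat\theta_{\rm list}=\widehat\phi+h(Z_c)/\sqrt N .$$

In Appendix 3 we show that, under A4($\gamma$) and the conditions of Section 4.3,
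$$n_c\,\mathrm E(\widehat\theta_{\rm list}-\theta)^2\le v+\rho_L\sigma^2+B_1\{\log(1/\eta)\}^{-1/4}.\tag{1}$$
The constant $B_1$ depends only on $\gamma$, $s$, and the bound $B$ of Section 4.3. The inequality holds at every sample size, and no relation between $m$ and $N$ is required.

### 4.2 The number of centers is small

With few centers, we instead let each center vote on the direction in which $\widehat\phi$ should move. Let $k=\lceil\gamma m\rceil-1$ be the number of other centers guaranteed to agree with the target, and define
$$\widehat\theta_{\rm vote}=\widehat\phi+\frac{\kappa}{(m-1)\sqrt N}\sum_{j\ne c}\mathrm{sign}(Z_j-Z_c),\qquad \kappa=\frac{k}{m-1}\sqrt{\frac2\pi}\,\frac{\widehat\sigma^2}{\sqrt{\widehat\sigma^2+s^2}}.$$
By Stein's identity [15], in the normal approximation every vote is negatively correlated with the error of $Z_c$, whether or not the voting center agrees with the target. Under the same conditions, Appendix 3 shows that
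$$n_c\,\mathrm E(\widehat\theta_{\rm vote}-\theta)^2\le v+\sigma^2-\frac2\pi\Big(\frac k{m-1}\Big)^2\frac{\sigma^4}{\sigma^2+s^2}+B_1\max(\varepsilon,N^{-1/2})^{1/2}.\tag{2}$$

### 4.3 Modeling

We use two regularity conditions.

*R1 – Boundedness:* for a constant $B\ge1$, we have $|Y|\le B$, $e_{ja}\ge1/B$, and $N_j\ge N/B$ in every center, and $r_j\le B$ for $j\in S$. Also $|\widehat g_a|\le B$, $0\le\widehat r_j\le B$, and $\sigma,\widehat\sigma\in[1/B,B]$.

*R2 – Nuisance accuracy:* with $\delta=\sum_a\|\widehat g_a-g_{ca}\|_c+|\widehat\sigma-\sigma|$,
$$n_c\le(1+\varepsilon)N,\qquad \mathrm E\delta\le\varepsilon,\qquad \sqrt N\,\mathrm E\big[\|\widehat r_j-r_j\|_j\|\widehat\mu-\mu\|_j\big]\le\varepsilon\quad(j\in S).$$

Under R1, $|Q_i|\le2B^3$, so $s^2=4B^7$ is always a valid choice.

Condition R2 is the usual product-rate condition. For example, suppose the root mean squared nuisance errors decay polynomially in the target's training sample size, and the exponents for $\widehat r_j$ and $\widehat\mu$ sum to more than $1/2$. A training fraction of $1/\log n_c$ then gives R2 with $\varepsilon=2/\log n_c$ for large $n_c$. No model needs to be correct outside $S$.

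Both estimators are consistent even if A4($\gamma$) and R2 fail. Indeed, $\widehat\phi$ is unbiased with variance $O(1/N)$ by randomization, and both estimators lie within $O\{N^{-1/2}(\log N)^{1/8}\}$ of it.

### 4.4 Inference

If $\gamma>1/2$ and $\eta\to0$, Appendix 3 shows that
$$\sqrt{n_c}\,(\widehat\theta_{\rm list}-\theta)=\frac1{\sqrt{n_c}}\sum_{i:\,C_i=c}\{\mu(X_i)-\theta\}+o_P(1),\tag{3}$$
uniformly over laws satisfying the conditions. Let $\widehat v$ be the empirical variance of $\widehat\mu(X_i)$ over $I_c$. The interval
$$\widehat\theta_{\rm list}\pm z_{1-\alpha/2}\sqrt{\widehat v/n_c}$$
then has asymptotic coverage $1-\alpha$, uniformly over such laws with $v\ge1/B$.

### 4.5 Efficiency considerations

When estimation errors are scaled by $\sqrt{n_c}$, the two variance bounds of [1] are
$$V_\phi=v+\sigma^2,\qquad V_\psi=v+\sum_a\lambda_a^2\,\mathrm E\left[\frac{\mathrm{Var}[Y\mid X,A=a]\,\Pr[C=c\mid X]}{\Pr[A=a\mid X]}\,\Big|\,C=c\right].$$
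If $r_j\le B$ and $n_j\ge n_c/B$ for all $j$, then $\Pr[C=c\mid X]\le B^2/m$. Hence $V_\psi=v+O(1/m)$.

To compare all estimators, let $n=n_c\to\infty$ and take baseline laws $P_j^0$ that satisfy A4, with a fixed common outcome distribution $q(dy\mid x,a)$ on $[-B,B]$. The target law $P_c^0$ is fixed, with $\sigma\in[1/B,B]$, and $v,\sigma^2$ refer to it. The number, sizes, covariate laws, and randomization probabilities of the other centers may vary with $n$. We require $e_{ja}\ge1/B$, $r_j\le B$, and $n_j\ge n/B$ for all $j$.

Let $\mathcal P_n(\gamma,M)$ contain all $P=(P_1,\dots,P_m)$ that have the baseline randomization probabilities, satisfy A4($\gamma$), and have $|dP_j/dP_j^0-1|\le M/\sqrt n$ for all $j$. The local minimax risk is
$$\mathcal R(\gamma)=\sup_{M}\ \liminf_{n\to\infty}\ \inf_{\widetilde\theta}\ \sup_{P\in\mathcal P_n(\gamma,M)}n\,\mathrm E_P\{\widetilde\theta-\theta(P)\}^2 .$$
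Call $\widetilde\theta$ *regular* if $\sqrt n\{\widetilde\theta-\theta(P_n)\}$ has the same limit law along every sequence $P_n\in\mathcal P_n(\gamma,M)$, for every $M$. Our main result is proved in Appendix 4.

**Theorem.** *Let $\gamma\in(0,1]$ and $L=\lfloor1/\gamma\rfloor$.*

*(a) If $m\to\infty$, at any rate, then $V_\psi\to v$ and*
$$\mathcal R(\gamma)=v+\rho_L\sigma^2=\lim\{V_\psi+\rho_L(V_\phi-V_\psi)\}.$$

*(b) If $m$ is fixed, then*
$$0\le\mathcal R(\gamma)-v-\rho_L\sigma^2\le B_2(\log m)^{-1/4},$$
*where $B_2$ depends only on $B$ and $\gamma$. Moreover, $\mathcal R(\gamma)<V_\phi$ if and only if $\gamma m>1$.*

*(c) If $\gamma\le1/2$, the limit law of every regular estimator has variance at least $V_\phi$. If $\gamma>1/2$ and $m\to\infty$, there is a regular estimator with limit law $N(0,v)$.*

With many centers, the conclusion that [1] obtains from unanimous agreement thus needs only a majority, and the threshold $1/2$ cannot be lowered. For $1/3<\gamma\le1/2$, about 52% of the gain remains, but only non-regular estimators obtain it.

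## 5 Discussion

The choice between ignoring other centers and assuming that all of them agree with the target can be replaced by a choice of $\gamma$. With many centers, an investigator who knew $S$ would attain risk $v$. The price of not knowing $S$ is exactly $\rho_{\lfloor1/\gamma\rfloor}\sigma^2$. In our lower bound, the agreeing centers share their entire conditional outcome distribution, so strengthening A4($\gamma$) from means to distributions would not reduce this price.

The results have limits. The exact constant requires many centers, and for fixed $m$ we give only bounds. The remainder in (1) is logarithmic and has not been optimized, although logarithmic rates are unavoidable in the related Gaussian problem [10]. For a trial with ten centers, (2) is the relevant guarantee. We have not studied the estimators numerically.

We also assume bounded outcomes, covariate overlap with the agreeing centers, and that no center is much smaller than the target. When $v=0$, the theorem matches $V_\psi$ only up to an additive error that vanishes. The shortest uniformly valid interval for $\gamma\le1/2$ remains to be determined.

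## Appendix 1: The constants $\rho_L$

For estimating $u$ from $u+G$, write $R(u,d)=\mathrm E\{d(u+G)-u\}^2$. For a prior $\pi$, let $d_\pi$ be the posterior mean and $\beta(\pi)$ the Bayes risk. Part (i) below is a classical fact of decision theory.

**Proposition 1.** *(i) If $\pi$ maximizes $\beta$ among priors on a given set of at most $L$ points, then $R(u,d_\pi)\le\rho_L$ at each of those points. (ii) $\rho_1=0$, the sequence $\rho_L$ is strictly increasing, and $\rho_L\to1$.*

*Proof.* Let $\pi$ have finite support, and let $\pi_x$ mix $\pi$, with weight $1-x$, and a point mass at $u$, with weight $x$. If $\beta(\pi_x)\le\beta(\pi)$ for all $x\in(0,1)$, then
$$\beta(\pi)\ge\beta(\pi_x)\ge(1-x)\beta(\pi)+xR(u,d_{\pi_x}).$$
As $x\to0$, $d_{\pi_x}\to d_\pi$ pointwise and boundedly. Therefore
$$R(u,d_\pi)\le\beta(\pi).\tag{4}$$
This proves (i).

We next show that $\rho_L$ is attained. From a maximizing sequence of priors, take a subsequence along which the masses converge and all differences between atoms converge in $[-\infty,\infty]$. Group together atoms whose limiting differences are finite. After translation and normalization, each group with limiting mass $p_i>0$ converges to a prior $\pi_i$ with at most $L$ atoms.

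Consider the rule that finds the atom nearest to the observation and applies the translated $d_{\pi_i}$ of its group, or returns that atom if $p_i=0$. Its error is at most $2|G|+O(1)$, and it finds the correct group with probability tending to one. Dominated convergence gives $\rho_L\le\sum_ip_i\beta(\pi_i)$, so some $\pi_i$ attains $\rho_L$.

If $\rho_{L+1}=\rho_L$, then (4) holds for this maximizer at every real $u$. This is impossible because its posterior mean is bounded. Thus $\rho_L$ is strictly increasing.

Clearly $\rho_1=0$ and $\rho_L\le1$. Finally, the minimax risk for a unit-variance normal mean in $[-M,M]$ is the Bayes risk of a finitely supported prior, and it tends to one as $M\to\infty$ [16, 17]. Hence $\rho_L\to1$. ∎

## Appendix 2: Normal approximations

In Appendices 2 and 3 we assume A1–A3, A4($\gamma$), R1, and R2. Constants in $\lesssim$ and $O(\cdot)$ depend only on $B$, $s$, and $\gamma$. Note that R1 implies $|\mathcal A|\le B$.

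Let $b_j=\mathrm E[Z_j\mid\mathcal D]$ and $b=b_c$. Because the randomization probabilities are known, $b_j=\sqrt N\int\widehat r_j(\mu_j-\widehat\mu)\,dF_j$. For $j\in S$, it follows from this and R2 that
$$b_j-b=\sqrt N\int(\widehat r_j-r_j)(\mu-\widehat\mu)\,dF_j,\qquad \mathrm E|b_j-b|\le\varepsilon.\tag{5}$$

Given $\mathcal D$, the $Z_j$ are independent, and $Z_j$ is a sum of $N_j$ independent terms bounded by $2B^3\sqrt N/N_j$. For every center, Lindeberg's replacement inequality and the usual variance bound for sample moments give
$$\big|\mathrm E[f(Z_j-b_j)\mid\mathcal D]-\mathrm E_Gf(s_jG)\big|\lesssim\frac{\|f'''\|_\infty}{\sqrt N},\qquad \mathrm E\big[|\widehat s_j^{\,2}-s_j^2|\mid\mathcal D\big]\lesssim\frac1{\sqrt N}.\tag{6}$$

Let $\mathcal F$ be generated by all data outside $I_c$, and put
$$W=\frac1{\sqrt N}\sum_{i\in I_c}\Big\{\widehat\mu(X_i)-\int\widehat\mu\,dF_c\Big\},\qquad U=Z_c-b .$$
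Then $\sqrt N(\widehat\phi-\theta)=W+U$. Given $\mathcal F$, both $W$ and $U$ have mean zero and bounded fourth moments.

**Lemma 1.** *Let $K\ge1$ be any constant. Let the number $u$ and the function $h$ be $\mathcal F$-measurable. Suppose $|h|\le K$ and that $h$ has total variation at most $6K$ on each interval of length $2K$. Then $\widetilde\theta=\widehat\phi+h(Z_c)/\sqrt N$ satisfies*
$$N\,\mathrm E[(\widetilde\theta-\theta)^2\mid\mathcal F]\le v+\mathrm E_G\{\widehat\sigma G+h(u+\widehat\sigma G)\}^2+O(K^2\Delta+K^{-2}),$$
*where $\Delta=\delta+N^{-1/2}+|u-b|$.*

*Proof.* All expectations are conditional on $\mathcal F$. The left side is $O(K^2)$, so we may assume $|u-b|\le1$. Put $h_b(x)=h(b+x)$ and $J(x)=2xh_b(x)+h_b(x)^2$. The left side equals
$$\mathrm E(W+U)^2+2\,\mathrm E[Wh_b(U)]+\mathrm EJ(U).\tag{7}$$
In the target center, $\widehat\mu(X)+Q$ is within $O(\delta)$ of $\mu(X)+\xi$ in $L^2$. The first term of (7) is therefore $v+\sigma^2+O(\delta)$.

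Condition further on the covariates in $I_c$. This fixes $W$, and $U$ remains a normalized sum of independent bounded terms. Let $\nu$ and $\omega^2$ be its conditional mean and variance.

The mean $\nu$ is a centered, normalized sum of the values $(\mu-\widehat\mu)(X_i)$, so $\mathrm E\nu^2\lesssim\delta^2$. The variance $\omega^2$ is the average of the bounded variables $\mathrm{Var}[Q_i\mid X_i]$, whose mean is $\sigma^2+O(\delta)$. Hence $\mathrm E(\omega^2-\sigma^2)^2\lesssim\delta^2+1/N$.

Let $\Gamma$ be the Kolmogorov distance between this conditional law of $U$ and the law of $U'=u-b+\widehat\sigma G$. The Berry–Esseen theorem for independent summands gives
$$\Gamma\lesssim\Delta+|\nu|+|\omega^2-\sigma^2|$$
when $\omega^2\ge\sigma^2/2$. Otherwise the bound holds because $\Gamma\le1$. Thus $\mathrm E\Gamma^2\lesssim\Delta^2$.

Let $\bar J$ and $\bar h_b$ equal $J$ and $h_b$ on $[-K,K]$ and zero elsewhere. Their total variations are $O(K^2)$ and $O(K)$. Integration by parts and $\mathrm EW=0$ yield
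$$|\mathrm E\bar J(U)-\mathrm E\bar J(U')|\lesssim K^2\Delta,$$
$$|\mathrm E[W\bar h_b(U)]|=\big|\mathrm E[W\{\bar h_b(U)-\mathrm E\bar h_b(U')\}]\big|\lesssim K\,\mathrm E[|W|\Gamma]\lesssim K\Delta .$$
For $|x|>K$ we have $|J(x)|\le3x^4/K^2$ and $|h_b(x)|\le|x|^3/K^2$. By the fourth moment bounds and Hölder's inequality, removing the truncation costs $O(K^{-2})$. Finally,
$$\mathrm EJ(U')=\mathrm E_G\{\widehat\sigma G+h(u+\widehat\sigma G)\}^2-\widehat\sigma^2+O(K|u-b|).$$
Substituting in (7) and using $|\widehat\sigma^2-\sigma^2|\lesssim\delta$ completes the proof. ∎

## Appendix 3: Properties of the estimators

### The number of centers is large

**Lemma 2.** *There is an event $\mathcal E\in\mathcal F$ with $1-\Pr[\mathcal E]\lesssim\eta^{1/3}$ on which the list contains a point within $D/T$ of $b$.*

*Proof.* The Fejér kernel
$$\Lambda(x)=\int_{-1}^1(1-|t|)\cos(tx)\,dt=\frac{\sin^2(x/2)}{(x/2)^2}$$
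satisfies $0\le\Lambda\le1$, $\Lambda(x)\le4/x^2$, and $\Lambda(x)\ge1-|x|$. Define
$$H(u)=\frac1m\sum_{j\ne c}\Lambda\{T(b_j-u)\},\qquad\mathcal E=\Big\{\sup_u|\widehat H(u)-H(u)|\le\zeta,\ H(b)\ge\gamma-\zeta\Big\}.$$

Fix $|t|\le T$. Given $\mathcal D$, the variables $\exp(\mathrm itZ_j+t^2\widehat s_j^{\,2}/2)$ are independent, with modulus at most $e^{T^2s^2/2}=\eta^{-1/2}$. By (6), the conditional mean of the $j$th is within $O\{(1+T^3)\eta^{-1/2}N^{-1/2}\}$ of $e^{\mathrm itb_j}$. Therefore
$$\mathrm E\Big|\frac1m\sum_{j\ne c}\big(e^{\mathrm itZ_j+t^2\widehat s_j^{\,2}/2}-e^{\mathrm itb_j}\big)\Big|\lesssim(1+T^3)\,\eta^{-1/2}(m^{-1/2}+N^{-1/2})\lesssim\eta^{1/3}.$$
The argument $u$ enters the Fourier representation of $\widehat H-H$ only through a factor of modulus one. Integrating over frequencies gives $\mathrm E\sup_u|\widehat H(u)-H(u)|\lesssim\eta^{1/3}$. Also,
$$H(b)\ge\gamma-\frac1m-\frac Tm\sum_{j\in S}|b_j-b| .$$
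By (5), the two subtracted terms have total expectation at most $1/m+T\varepsilon\lesssim\eta^{1/3}$. Markov's inequality gives the probability bound.

On $\mathcal E$ we have $b\in\mathcal U$, and every $u\in\mathcal U$ satisfies $H(u)\ge\gamma-3\zeta=1/(L+1)+\zeta$. Suppose $\mathcal U$ contained $L+1$ points at mutual distances of at least $D/T$. The sum of $H$ over them would be at least $1+(L+1)\zeta$.

However, each $b_j$ is closer than $D/(2T)$ to at most one of these points, and its kernel is at most $16/D^2=\zeta$ at each of the others. The sum is thus at most $1+L\zeta$, a contradiction. Step 2 therefore exhausts $\mathcal U$, so $b\in[u_l,u_l+D/T)$ for some $l$. ∎

**Proposition 2.** *Inequality (1) holds. If $\gamma>1/2$ and $\eta\to0$, so do expansion (3) and the coverage statement in Section 4.4.*

*Proof.* The scaled conditional risk is always $O(K^2)$, so (1) is immediate if $T<1$. Assume $T\ge1$.

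The posterior mean $d$ is nondecreasing, since its derivative is the posterior variance divided by $\widehat\sigma^2$. Hence $z+h(z)$, the median of $z-K$, $d(z)$, and $z+K$, is nondecreasing. It increases by at most $4K$ on an interval of length $2K$, so $h$ has variation at most $6K$ there.

On $\mathcal E$, let $u$ be the first list point within $D/T$ of $b$, and put $z=u+\widehat\sigma G$. If $\widehat\sigma|G|\le K$, then $u\in[z-K,z+K]$, so $|z+h(z)-u|\le|d(z)-u|$. Otherwise $|z+h(z)-u|\le2\widehat\sigma|G|$. Proposition 1(i), rescaled by $\widehat\sigma$, gives
$$\mathrm E_G\{\widehat\sigma G+h(u+\widehat\sigma G)\}^2\le\rho_L\widehat\sigma^2+O(K^{-2}).$$
Apply Lemma 1 on $\mathcal E$ and the bound $O(K^2)$ on its complement. Using R2 and Lemma 2,
$$n_c\,\mathrm E(\widehat\theta_{\rm list}-\theta)^2\le v+\rho_L\sigma^2+O\{K^2(\eta^{1/3}+T^{-1})+K^{-2}\}.$$
Since $\eta=e^{-s^2T^2}$ and $K=1+T^{1/4}$, the remainder is $O(T^{-1/2})$. This proves (1).

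If $\gamma>1/2$, then $L=1$ and $d\equiv u_1$. Consider any sequence of laws with $\eta\to0$. With probability tending to one, $\mathcal E$ occurs and $|U|+D/T\le K$. The truncation is then inactive, and
$$\sqrt N(\widehat\theta_{\rm list}-\theta)=W+u_1-b=W+O(1/T).$$
Replacing $\widehat\mu$ by $\mu$ in $W$ changes it by a centered term with conditional variance $O(\delta^2)$. Extending the sum to the whole target center and renormalizing changes it by a centered term with variance $O(\varepsilon)$. This proves (3).

Finally, $\widehat v-v=o_P(1)$ and the summands in (3) are bounded. The central limit theorem gives the stated coverage along every such sequence with $v\ge1/B$, and hence uniformly. ∎

### The number of centers is small

**Proposition 3.** *Inequality (2) holds.*

*Proof.* Let $\eta_0=\max(\varepsilon,N^{-1/2})$. The function $h(z)=\kappa(m-1)^{-1}\sum_{j\ne c}\mathrm{sign}(Z_j-z)$ is monotone and bounded by $\kappa\le B$. Apply Lemma 1 with $u=b$ and $K=B\eta_0^{-1/4}$. Its remainder has expectation $O(\eta_0^{1/2})$.

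Because $\mathrm E[G\,\mathrm{sign}(y-G)]=-\sqrt{2/\pi}\,e^{-y^2/2}$,
$$\mathrm E_G\{\widehat\sigma G+h(b+\widehat\sigma G)\}^2\le\widehat\sigma^2+\kappa^2-\frac{2\kappa\widehat\sigma}{m-1}\sqrt{\frac2\pi}\sum_{j\ne c}e^{-(Z_j-b)^2/(2\widehat\sigma^2)} .\tag{8}$$
All terms of the sum are positive, so we may keep just $k$ of them, with $j\in S\setminus\{c\}$. By (6), each has conditional expectation given $\mathcal D$ of at least
$$\frac{\widehat\sigma}{\sqrt{\widehat\sigma^2+s^2}}-O(|b_j-b|+N^{-1/2}).$$
By (5) and the definition of $\kappa$, the expectation of (8) is at most $\mathrm E(\widehat\sigma^2-\kappa^2)+O(\eta_0)$. Replacing $\widehat\sigma$ by $\sigma$, and $N$ by $n_c$, costs $O(\varepsilon)$. ∎

## Appendix 4: Proof of the theorem

**Upper bounds.** Use no training data, and take the baseline values of $g_{ca}$, $r_j$, and $\sigma$ as the nuisance estimators. On $\mathcal P_n(\gamma,M)$ their errors are uniformly of order $n^{-1/2}$. For each fixed $M$ and large $n$, R1 holds with $2B$ in place of $B$, and R2 holds with $\varepsilon=n^{-1/4}$. The values of $v$ and $\sigma^2$ converge uniformly to their baseline values.

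Inequality (1) now gives the upper bound in (a) and in the display of (b). Inequality (2) gives $\mathcal R(\gamma)<V_\phi$ for fixed $m$ when $\gamma m>1$, because then $k\ge1$. Expansion (3) gives the second statement of (c).

**A least favorable family.** Let $\mu$, $\xi$, and $\theta_0$ take their baseline values. For real $w$ and $t$, define
$$dF_{c,w}=\Big[1+\frac{w\{\mu(x)-\theta_0\}}{v\sqrt n}\Big]dF_c,\qquad q_t(dy\mid x,a)=\Big[1+\frac{t\,\xi(x,a,y)}{\sigma^2\sqrt n}\Big]q(dy\mid x,a).$$
If $v=0$, leave $F_c$ unchanged and take $w=0$ throughout. Both perturbations are bounded and appropriately centered, so these are probability laws for large $n$. A target center with covariate law $F_{c,w}$ and outcome law $q_t$ has
$$\theta=\theta_0+(w+t)/\sqrt n+O(1/n).$$

Fix $t_1,\dots,t_L$. Since $k<\gamma m\le m/L$, we have $Lk\le m-1$. Choose $L$ disjoint groups of $k$ non-target centers and give group $l$ the outcome law $q_{t_l}$. Leave everything else about the non-target centers at baseline.

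Let the target have parameter $(w,t_l)$, with any $l$ and with $w$ in a fixed finite set. The target and group $l$ form a set of $\lceil\gamma m\rceil$ agreeing centers. All these laws therefore belong to $\mathcal P_n(\gamma,M)$ for a large enough $M$. The law of the non-target data does not depend on $(w,l)$.

**Lower bound on the risk.** Relative to $P^0_c$, a Taylor expansion gives the log likelihood ratio of the target sample as
$$\log\ell_{w,t}=\frac wvS_1+\frac t{\sigma^2}S_2-\frac{w^2}{2v}-\frac{t^2}{2\sigma^2}+o_P(1),$$
where
$$S_1=\frac1{\sqrt n}\sum_i\{\mu(X_i)-\theta_0\},\qquad S_2=\frac1{\sqrt n}\sum_i\xi_i .$$
Under $P_c^0$, $(S_1,S_2)$ converges to a pair of independent centered normals with variances $v$ and $\sigma^2$. The likelihood ratios thus converge jointly to those of the experiment that observes independent $N(w,v)$ and $N(t,\sigma^2)$ variables.

Put a finitely supported product prior $\pi$ on $(w,t)$, with $t\in\{t_1,\dots,t_L\}$. The non-target data do not affect the posterior, so the scaled Bayes risk is
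$$\mathrm E_{P_c^0}\Big[\min_y\sum_{w,t}\pi(w,t)\,\ell_{w,t}\{y-w-t+O(n^{-1/2})\}^2\Big].$$
The integrand is a nonnegative continuous function of finitely many likelihood ratios and parameter values. By the portmanteau theorem, the limit inferior is at least the Bayes risk for $w+t$ in the normal experiment.

In that experiment $w$ and $t$ are independent under the posterior, so their Bayes risks add. By Proposition 1(ii), the supremum of the first over finite priors is $v$. By definition, the supremum of the second over $t_1,\dots,t_L$ and their weights is $\rho_L\sigma^2$. Hence $\mathcal R(\gamma)\ge v+\rho_L\sigma^2$, whether $m$ is fixed or grows.

If $\gamma m\le1$, then $k=0$ and the construction allows any number of values $t_l$. This gives $\mathcal R(\gamma)\ge v+\sigma^2=V_\phi$ and completes (a) and (b).

**Regular estimators.** Let $\gamma\le1/2$, so that two groups are available. Fix $x\ne0$ and take $t_1=0$, $t_2=x\sigma^2$. Compare the target parameters $(0,0)$ and $(xv,x\sigma^2)$. The two values of $\sqrt n\,\theta$ differ by $xV_\phi+o(1)$. The non-target laws are identical, so the chi-squared divergence between the two laws of the whole trial is
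$$\{1+x^2V_\phi/n+O(n^{-3/2})\}^n-1\longrightarrow e^{x^2V_\phi}-1 .$$

Let $\Xi$ have the limit law of a regular estimator $\widetilde\theta$. We may assume that its variance is finite. Following Chapman and Robbins [18], apply the Cauchy–Schwarz inequality to $f\{\sqrt n(\widetilde\theta-\theta_0)\}$, for bounded continuous $f$, and pass to the limit:
$$\{\mathrm Ef(\Xi+xV_\phi)-\mathrm Ef(\Xi)\}^2\le(e^{x^2V_\phi}-1)\,\mathrm{Var}[f(\Xi)].$$
Letting $f$ run through truncations of the identity gives
$$\mathrm{Var}[\Xi]\ge\frac{x^2V_\phi^2}{e^{x^2V_\phi}-1}.$$
Letting $x\to0$ gives $\mathrm{Var}[\Xi]\ge V_\phi$, which proves (c). ∎
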